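\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\clk}{\mathrm{clk}}
\newcommand{\rest}{\mathrm{rest}}
\newcommand{\up}{I^{\uparrow}}
\newcommand{\dn}{I^{\downarrow}}

\title{Finiteness of Reduced Dependency Spaces Is Undecidable for Disjunctive PBESs with Linear Guards and Two Symbolic Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reduced dependency space of a disjunctive parameterised Boolean equation system (PBES) is a quotient of its dependency space by a congruence. Nagae, Sakai and Seki gave a procedure that finds a finite one whenever it exists, and applied it to a trading problem after replacing the profits by numbers. This paper studies what happens when such quantities stay symbolic.

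We consider PBESs over the natural numbers whose guards are conjunctions of homogeneous linear inequalities, and whose updates only add integer combinations of read-only parameters, called increments. With two increments and thirteen further parameters, the existence of a finite reduced dependency space is undecidable, and its size has no computable bound. This holds even for deterministic systems that have no infinite path and on which the procedure terminates for every numerical choice of the increments. For systems without infinite paths the number two is optimal, since the problem is decidable with one increment. With two increments it is also undecidable whether one finite reduced proof graph proves all instances, even if each instance has a finite ordinary proof graph. The proof carries out Hooper's recursive construction with translations of a torus in place of a tape.
\end{abstract}

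\section{Introduction}
A \emph{parameterised Boolean equation system} (PBES) defines predicates on data by fixed-point equations~\cite{GW}. Its true instances are witnessed by proof graphs~\cite{CLW}, which may be infinite. For data-quantifier free and disjunctive PBESs, Nagae, Sakai and Seki~\cite{NSS} merge vertices into sets. Their procedure refines a partition of the data until it becomes a congruence. The resulting finite \emph{reduced dependency space} contains a reduced proof graph for every true instance.

Their main application is a trading problem, which has clauses such as
\[
 x+a-E_A\ge0\ \wedge\ y+b-E_B\ge0\ \wedge\ X_B(x+a-E_A,\ y+b-E_B).
\]
Here $x,y$ are balances, $a,b$ are profits and $E_A,E_B$ are expenses. Numbers are substituted for the profits and expenses before the procedure is run. One could instead keep them as data parameters that never change, and so solve all instances at once. The system stays within Presburger arithmetic, so the procedure still applies.

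The following PBES $\E_1$ shows how this affects termination:
\[
 \nu X(x,a,e)\ =\ a>0\ \wedge\ x+a\le e\ \wedge\ X(x+a,a,e).
\]
For fixed $a$ and $e$, only finitely many $x$ satisfy the guard, and the procedure terminates. For symbolic $a$ and $e$ it diverges, because it separates the data according to how often the clause can be repeated. If $e\le 10a$ is added to the guard, it terminates again. Since the updates are so simple, one may hope to improve the procedure by a test for divergence, or by a bound on the size of its output.

In this paper, we show that neither improvement is possible once general linear guards are allowed. Termination is undecidable for systems with two symbolic increments and thirteen balances, even if all paths are finite and the procedure terminates on every numerical instantiation (Theorem~\ref{thm:main} and Corollary~\ref{cor:space}). The number of equations is unrestricted, and the guards, unlike those of the trading problem, are not monotone in the balances. A similar result holds for reduced proof graphs (Corollary~\ref{cor:proof}). For systems whose paths are all finite, the problem is decidable with one increment (Proposition~\ref{prop:one}).

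Undecidability was known for related problems on piecewise affine maps~\cite{BBKT}, where multiplication and division simulate a tape. Our updates commute with one another, and each is a translation once the increments are fixed, so that simulation is not available. We replace it by rotations through an irrational angle, which the ratio of the two increments is forced to approximate.

\section{PBESs and Reduced Dependency Spaces}
We recall the notions of~\cite{NSS} that we need. A \emph{data-quantifier free and disjunctive} PBES has finitely many equations
\[
 \sigma_i X_i(d)\ =\ \bigvee_{k}\bigl(\varphi_{ik}(d)\wedge X_{\tau(i,k)}(f_{ik}(d))\bigr),
 \qquad \sigma_i\in\{\mu,\nu\}.
\]
Each of the finitely many disjuncts is a \emph{clause}, with \emph{guard} $\varphi_{ik}$ and \emph{update} $f_{ik}$. The clause is \emph{enabled} at $X_i(d)$ if $\varphi_{ik}(d)$ holds, and then it leads to $X_{\tau(i,k)}(f_{ik}(d))$. These edges form the \emph{dependency space}~\cite{KWZ}. The length of a path is its number of edges. If every $\sigma_i$ is $\nu$, then $X_i(d)$ is true exactly when an infinite path starts there.

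A \emph{congruence} is an equivalence relation on the vertices such that equivalent vertices enable the same clauses, and each enabled clause leads from them to equivalent vertices. The quotient by a congruence is a \emph{reduced dependency space}. For PBESs definable in Presburger arithmetic, the procedure of~\cite[Section~5]{NSS} is effective, and it terminates if and only if a finite reduced dependency space exists.

A \emph{reduced proof graph} has vertices $X_i(C)$, where $C$ is any set of data. Each vertex has exactly one successor $X_j(C')$, and some clause must be enabled on all of $X_i(C)$ and lead into $X_j(C')$. There is also a parity condition, which is vacuous if every $\sigma_i$ is $\nu$. The graph \emph{proves} $X_i(d)$ if $d\in C$ for some vertex $X_i(C)$.

\begin{definition}
A PBES of the above form is \emph{additive}, with $n$ \emph{balances} and $m$ \emph{increments}, if its data are pairs $(x,p)\in\N^n\times\N^m$ and every clause satisfies the following conditions:
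\begin{enumerate}
\item The update is $(x,p)\mapsto(x+Bp,\,p)$ for an integer matrix $B$.
\item The guard is a conjunction of inequalities $\lambda(x,p)\ge0$ or $\lambda(x,p)>0$, where each $\lambda$ is a linear form with integer coefficients and no constant term. It includes the inequalities $x+Bp\ge0$.
\end{enumerate}
A PBES is \emph{deterministic} if the guards of each equation are pairwise disjoint. It is \emph{well-founded} if its dependency space has no infinite path, and \emph{bounded} if the lengths of all paths have a common bound.
\end{definition}

\begin{example}
The symbolic trading problem is additive, with two balances and six increments. The PBES $\E_1$ is additive, deterministic and well-founded, but not bounded. (We omit inequalities that hold trivially.)
\end{example}

\begin{lemma}\label{lem:height}
A well-founded PBES has a finite reduced dependency space if and only if it is bounded. If it has a path of length $N$, then every reduced dependency space has more than $N$ vertices.
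\end{lemma}
\begin{proof}
By K\"onig's lemma, each vertex has a finite \emph{height}, the length of the longest path from it. Congruent vertices admit the same sequences of clauses, so they have the same height. If there is a path of length $N$, then all the heights $0,\dots,N$ occur. This proves the second claim and one direction of the first.

Conversely, identify two vertices if they have the same predicate variable and admit the same sequences of clauses. This is a congruence, and it has finitely many classes if the PBES is bounded.
\end{proof}

Our reduction starts from counter machines. A \emph{counter machine} has finitely many states and instructions $(s,o,j,s')$, with source $s$, target $s'$, counter $j$, and operation $o\in\{\mathrm{zero},\mathrm{pos},\mathrm{inc},\mathrm{dec}\}$. The first two operations test whether the counter is zero or positive. A decrement applies only to a positive counter. The machine is \emph{reversible} if any two distinct instructions that share their source or share their target are a zero test and a positivity test of the same counter. In particular, it is deterministic. It is undecidable whether the computation of a reversible two-counter machine from a given configuration is finite~\cite{Morita}; see also~\cite{KO}.

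\begin{definition}
A \emph{normal machine} is a reversible three-counter machine with a start state $s_0$ such that
\begin{enumerate}
\item[(N1)] $s_0$ is not the target of any instruction, and
\item[(N2)] counter $3$ is never decremented, and every cycle of the state graph contains an increment of counter $3$.
\end{enumerate}
It \emph{halts} if its computation from $(s_0,0,0,0)$ is finite.
\end{definition}

\begin{lemma}\label{lem:normal}
It is undecidable whether a normal machine halts.
\end{lemma}
\begin{proof}
Take a reversible two-counter machine and a configuration with state $r$. Split each state $s$ into $s^1,s^2,s^3$, joined by $(s^1,\mathrm{inc},3,s^2)$ and $(s^2,\mathrm{pos},3,s^3)$. The old instructions enter at $s^1$ and leave from $s^3$. Add a chain of new states that begins at $s_0$, loads the given counter values by increments, and enters $r^3$ by a zero test of counter $3$. The result is normal, and it halts if and only if the given computation is finite.
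\end{proof}

\section{Call Systems}\label{sec:calls}
We want a PBES that is bounded exactly when a given machine halts. A direct simulation fails, because boundedness concerns all data. A path may start in the middle of a very long loop, in a configuration that the machine never reaches.

Hooper's remedy~\cite{Hooper} is to interrupt long loops by recursive calls, each of which starts a new simulation with limited resources. A call that exhausts its resources erases its work and returns, whereas a call that sees the machine halt stops the whole process. Following Kari and Ollinger~\cite{KO}, we erase the work by running the simulation backwards. This section states the scheme abstractly.

\begin{definition}
A \emph{call system} consists of a set $V$, a partial injection $F$ from $V$ to $V$, a set of \emph{turning points} disjoint from the domain of $F$, and a partial injection $\iota$ from $V\times\{+,-\}$ to $V$ whose image is disjoint from that of $F$.

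The pairs in the domain of $\iota$ are \emph{callers}, and $\iota(c,\delta)$ is the \emph{entry} of the caller $(c,\delta)$. An \emph{$F$-path} is a sequence $c,F(c),F^2(c),\dots$, and the maximal one from $c$ is the \emph{orbit} of $c$. A caller is \emph{blocking} if the orbit of its entry contains no turning point.

The \emph{traversal} is the following partial map $T$ on $V\times\{+,-\}\times\{0,1\}$:
\[
\begin{array}{rcll}
(c,\delta,0)&\mapsto&(\iota(c,\delta),+,0)&\text{if $(c,\delta)$ is a caller (a \emph{call})},\\
(c,\delta,0)&\mapsto&(c,\delta,1)&\text{otherwise},\\
(c,+,1)&\mapsto&(F(c),+,0)&\text{if $F(c)$ is defined},\\
(c,+,1)&\mapsto&(c,-,0)&\text{if $c$ is a turning point},\\
(F(c),-,1)&\mapsto&(c,-,0)&\text{if $F(c)$ is defined},\\
(\iota(c,\delta),-,1)&\mapsto&(c,\delta,1)&\text{if $(c,\delta)$ is a caller (a \emph{return})}.
\end{array}
\]
A \emph{run} is a sequence of successive iterates of $T$, starting anywhere.
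\end{definition}

The \emph{depth} along a run starts at $0$, rises by one at each call and falls by one at each return. It may become negative. A \emph{flat step} is either a step of $T$ other than a call or a return, or the move from $(c,\delta,0)$ to $(c,\delta,1)$ for a caller that is not blocking. A sequence whose consecutive elements are related by flat steps is \emph{flat}. Note that a flat step never changes $-$ into $+$, and that it changes $+$ into $-$ only at a turning point.

\begin{lemma}\label{lem:flat}
If the depth of a finite run is never negative, then its elements of depth $0$ form a flat sequence.
\end{lemma}
\begin{proof}
We use induction on the length of the run. Consider two successive elements of depth $0$. If they are adjacent in the run, the step between them is flat.

Otherwise the first is $(c,\delta,0)$ and is followed by a call, and the second is $(c',\delta',1)$ and is preceded by a return. Apply the induction hypothesis to the part strictly between them. It gives a flat sequence from $(\iota(c,\delta),+,0)$ to $(\iota(c',\delta'),-,1)$. Hence some turning point equals both $F^n(\iota(c,\delta))$ and $F^{n'}(\iota(c',\delta'))$, with $n,n'\ge0$. Since $F$ is injective and no entry is in its image, the two entries coincide. Thus $(c',\delta')=(c,\delta)$, and this caller is not blocking.
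\end{proof}

\begin{lemma}\label{lem:bound}
Let $L,D\ge1$ and $K=4L+4$. Assume the following conditions:
\begin{enumerate}
\item[(a)] For each $\delta$, every $F$-path with $L$ elements contains some $c$ such that $(c,\delta)$ is a blocking caller.
\item[(b)] There is no sequence of callers $(c_1,\delta_1),\dots,(c_D,\delta_D)$ such that, for all $k<D$, we have $c_{k+1}=F^{n_k}(\iota(c_k,\delta_k))$ with $0\le n_k\le K$.
\end{enumerate}
Then every run has fewer than $(K+1)^D$ elements.
\end{lemma}
\begin{proof}
It suffices to consider finite runs. The part of a flat sequence with direction $\delta$ follows an $F$-path, forwards or backwards. It moves from $(c,\delta,0)$ to $(c,\delta,1)$ at every interior element $c$ of that path, so none of these pairs $(c,\delta)$ is a blocking caller. By (a), the path has at most $L+1$ elements. Hence a flat sequence has at most $K$ elements.

Suppose that the depth rises from $d$ to $d+D$ during some part of a run. For $k=1,\dots,D$, let $(c_k,\delta_k,0)$ be the last element of depth $d+k-1$ in this part. It is followed by a call. For $k<D$, Lemma~\ref{lem:flat} gives a flat sequence from $(\iota(c_k,\delta_k),+,0)$ to $(c_{k+1},\delta_{k+1},0)$. It has at most $K$ elements, and an entry has no $F$-predecessor. So these callers contradict (b).

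Suppose instead that the depth falls from $d$ to $d-D$. Let $(c_k,\delta_k,1)$ be the first element of depth $d-k$ in this part. It is preceded by a return. For $k<D$, Lemma~\ref{lem:flat} gives a flat sequence from $(c_k,\delta_k,1)$ to $(\iota(c_{k+1},\delta_{k+1}),-,1)$. These callers, in reverse order, again contradict (b).

Thus at most $D$ depths occur in a run. The elements of least depth form a flat sequence, so there are at most $K$ of them. Removing them leaves at most $K+1$ runs with fewer depths. By induction, a run with at most $j$ depths has at most $(K+1)^j-1$ elements.
\end{proof}

\section{Counter Machines on a Torus}\label{sec:torus}
In this section, we fix a normal machine $M$. For each real $\theta\in(1/2,1)$, we construct a call system whose steps are translations of a torus.

Let $\TT=\mathbb{R}/\mathbb{Z}$, and let $\|z\|$ be the distance from $z$ to the nearest integer. We use two classical facts~\cite{Cassels}. By Dirichlet's theorem, for every integer $q\ge2$ there is an integer $0<t<q$ with $\|t\theta\|\le1/q$. By Kronecker's theorem, the positive multiples of $(\alpha,\beta)$ are dense in $\TT^2$ if $1,\alpha,\beta$ are linearly independent over $\mathbb{Q}$.

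Let $\theta_*\approx0.68$ be the real root of $P(z)=z^3+z-1$. This polynomial has no rational root, so it is irreducible, and $1,\theta_*,1/\theta_*$ are linearly independent over $\mathbb{Q}$. We also need the standard norm estimate for cubic numbers.

\begin{lemma}\label{lem:cubic}
There is $\kappa>0$ such that $\max(\|t\theta_*\|,\ \theta_*\|t/\theta_*\|)\ge\kappa/\sqrt t$ for all integers $t\ge1$.
\end{lemma}
\begin{proof}
Let $p=t\theta_*+\epsilon_1$ and $r=t/\theta_*+\epsilon_2$ be the nearest integers, and let $\epsilon=\max(|\epsilon_1|,|\epsilon_2|)$. For a root $\zeta$ of $P$, put $\omega(\zeta)=p+t\zeta+r(\zeta^2+1)$. If $\zeta\ne\theta_*$, then $\theta_*^2+\theta_*\zeta+\zeta^2+1=0$, so $\omega(\zeta)=\epsilon_1+\epsilon_2(\zeta^2+1)=O(\epsilon)$. Moreover, $\omega(\theta_*)$ is a positive algebraic integer of size $O(t)$. The product of the three values is its norm, which is a nonzero integer. Hence $t\epsilon^2$ is bounded below by a positive constant.
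\end{proof}

We first describe the idea. A call receives a small number $\rho$ as its budget. To increment a counter, it rotates the counter by $\theta$ until the accumulated angle first returns to within $\rho$ of zero. Between such loops, the counters are therefore small multiples of an angle of size about $\rho$. A nested call with a much larger budget can treat these values as zero, use the same coordinates, and restore them afterwards. In this way, different levels of the recursion occupy different scales.

We must also handle long loops that no call has started. For this, every loop advances a two-dimensional clock, and continues only while the counters at rest are no farther from zero than the clock. In a long loop this forces them to be tiny, so that a new call can be made. A proper simulation with a suitable small budget still has room. Its unit is less than $1/q$ for loops of $q$ steps, while Lemma~\ref{lem:cubic} keeps the clock at distance $\kappa/\sqrt q$.

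A \emph{block} is a point $Z=(x_1,x_2,x_3,u,v)\in\TT^5$. We put
\[
 \clk(Z)=\max(\|u\|,\theta\|v\|),\qquad
 |Z|=\max(\|x_1\|,\|x_2\|,\|x_3\|,\clk(Z)).
\]
The factor $\theta$ will make the guards in Section~\ref{sec:pbes} linear. Let $S$ consist of the states of $M$ and two \emph{loop states} $\up,\dn$ for each increment or decrement instruction $I$. Assign distinct positive integers $k(s,\delta)$ to the pairs of a loop state $s$ and a direction $\delta$.

Let $V=\{0,1\}\times S\times\TT^5\times\TT^5$. For $c=(i,s,Z_0,Z_1)$, we call $Z_i$ the \emph{active} block and $Z_{1-i}$ the \emph{passive} block. We write $x_j,u,v$ for the coordinates of the active block, and put $\rho=|Z_{1-i}|$. We say that $x_j$ is \emph{null} if $\|x_j\|\le\rho/8$, and that $u$ is \emph{near} if $\|u\|\le\rho$.

Let $I$ change counter $j$ by $\varepsilon=\pm1$. To \emph{rise} means to add $\varepsilon\theta$ to $x_j$, $\theta$ to $u$, and $1/\theta$ to $v$. To \emph{fall} means to subtract $\theta$ from $u$ and $1/\theta$ from $v$. In state $\dn$, let $\rest(c)=\max(\|x_1\|,\|x_2\|,\|x_3\|)$. In state $\up$, define $\rest(c)$ in the same way, but with $x_j-\varepsilon u$ in place of $x_j$.

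\begin{definition}\label{def:system}
An element $c=(i,s,Z_0,Z_1)$ is a turning point in the following cases:
\begin{enumerate}
\item[(C1)] $s$ is a state of $M$, and $\|x_j\|\ge1/4$ for some $j$.
\item[(C2)] $s=\up$ for some $I$, and $\|u\|\le\rho/2$.
\item[(C3)] $s$ is a loop state, $u$ is not near, and $\rest(c)>\clk(Z_i)$.
\end{enumerate}
At all other elements, $F$ is given by the rules below, and it is undefined if none applies. In (F2)--(F4), $I=(s,o,j,s')$ is an increment or a decrement.
\begin{enumerate}
\item[(F1)] Follow a zero test of counter $j$ if $x_j$ is null, and a positivity test if it is not.
\item[(F2)] In $s$, rise and go to $\up$, provided that $u$ is near and, for a decrement, that $x_j$ is not null.
\item[(F3)] In $\up$, rise and stay if $u$ is not near. Otherwise fall and go to $\dn$.
\item[(F4)] In $\dn$, fall and stay if $u$ is not near. Otherwise go to $s'$.
\end{enumerate}
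A pair $(c,\delta)$ is a caller if $s$ is a loop state and
\[
 8|Z_{1-i}|\le|Z_i|\le\tfrac18,\qquad
 k(s,\delta)\,\theta\|v\|<\|u\|<(k(s,\delta)+1)\,\theta\|v\|.
\]
Its \emph{budget} is $|Z_i|$, and its entry is $\iota(c,\delta)=(1-i,s_0,Z_0,Z_1)$.
\end{definition}

This is a call system. Indeed, $F$ changes neither $i$ nor the passive block, so it preserves $\rho$. The predecessor of an element in $\up$ is determined by whether $u-\theta$ is near, and in $\dn$ by whether $u+\theta$ is near. In a state of $M$ it is determined by reversibility. Thus $F$ is injective. The map $\iota$ is injective because $Z_i$ determines $k(s,\delta)$. The two images are disjoint by (N1). We write $T_\theta$ for the traversal.

We will use two observations. First, $\rest$ is constant while an $F$-path stays in one loop state. Second, suppose that an $F$-path \emph{executes} $I$, that is, passes from $s$ through $\up$ and $\dn$ to $s'$. Let $U\ge1$ be least such that $u+U\theta$ is near, where $u$ is the value in $s$. Since $u$ is near and the intermediate values are not, the path rises $U$ times and falls $U$ times. It thus restores $u$ and $v$, and adds $\varepsilon U\theta$ to $x_j$.

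We call $c$ \emph{initial} if its state is $s_0$, $0<\rho\le1/8$, and its active block satisfies $|Z_i|\le\rho/8$. Every entry is initial, with $\rho$ equal to the budget. We begin with the case in which $M$ does not halt.

\begin{lemma}\label{lem:turn}
If $M$ does not halt, then for every $\theta$ the orbit of every initial element ends in a turning point.
\end{lemma}
\begin{proof}
Suppose that the orbit has no turning point. Since $\|u\|\le\rho/8$, Dirichlet's theorem shows that $U$ exists. It is the same for all executions. Let $\sigma\in[-1/2,1/2]$ represent $U\theta$, and let $\xi_j\in[-\rho/8,\rho/8]$ represent the initial $x_j$. Then $|\sigma|\le9\rho/8<1/4$. Once an execution has been completed, we also know that $|\sigma|>3\rho/8$, because (C2) did not apply.

We claim that the visits of the orbit to states of $M$ correspond to the successive configurations $(s,n_1,n_2,n_3)$ of $M$, with
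\[
 x_j=\xi_j+n_j\sigma\quad\text{and}\quad|\xi_j+n_j\sigma|<1/4 .
\]
This holds at the start. Assume that it holds at some visit. If $n_j\ge1$, then an execution has been completed, so $\|x_j\|>\rho/4$. Thus $x_j$ is null exactly when $n_j=0$, and the orbit carries out the next instruction of $M$. The new values $\xi_j+n_j\sigma$ have absolute value below $1/2$, and hence below $1/4$, because (C1) does not apply. This proves the claim.

By (N2), $n_3$ tends to infinity. As $\sigma\ne0$, this is a contradiction.
\end{proof}

\begin{lemma}\label{lem:long}
Suppose that $M$ does not halt. Let $c$ be initial with active block $0$, and let $\|t\theta\|>\rho$ for $1\le t\le N$. Then the run of $T_\theta$ from $(c,+,0)$ makes at least $N$ steps.
\end{lemma}
\begin{proof}
We first show that the run from $(c',\delta,0)$ reaches $(c',\delta,1)$ for every caller $(c',\delta)$. We use induction on $\lfloor\log_8(1/\beta)\rfloor$, where $\beta$ is its budget. By Lemma~\ref{lem:turn}, the orbit of its entry ends in a turning point. Every caller on that orbit has budget at least $8\beta$. By induction, the run therefore follows the orbit to its end, follows it back, and returns.

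Hence the run from $(c,+,0)$ visits the whole orbit of $c$. On this orbit the active block stays $0$ until $M$ makes its first increment. After each of the first $N$ rises, we have $\rest=0$ and $u$ is not near. So the orbit has more than $N$ elements.
\end{proof}

We now turn to the case in which $M$ halts, and verify the conditions of Lemma~\ref{lem:bound} uniformly for $\theta$ close to $\theta_*$.

\begin{lemma}\label{lem:block}
If $M$ halts, there are $\rho_*\in(0,1/8)$ and $\eta>0$ such that a caller is blocking whenever
\[
 |\theta-\theta_*|<\eta,\qquad \bigl||Z_i|-\rho_*\bigr|<\eta,\qquad |Z_{1-i}|<\eta .
\]
\end{lemma}
\begin{proof}
Let $h\ge1$ bound the counter values in the computation of $M$. Since $\theta_*$ is irrational, there are infinitely many $q\ge2$ such that $\sigma=\|q\theta_*\|$ is smaller than $\|t\theta_*\|$ for all $0<t<q$. Dirichlet's theorem gives $\sigma<1/q$. Choose $q$ so large that
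\[
 h\sigma<1/16\qquad\text{and}\qquad h\sigma<\kappa/\sqrt q .
\]
Then choose $\rho_*\in(\sigma,2\sigma)$ smaller than $\|t\theta_*\|$ for all $0<t<q$.

Consider the orbit from state $s_0$ with $\theta=\theta_*$, $\rho=\rho_*$ and active block $0$. Here $U=q$, and the orbit follows the computation of $M$ for the following reasons.
\begin{itemize}
\item In a state of $M$, we have $u=0$ and $\|x_j\|=n_j\sigma<1/4$, where $n_j$ is the value of counter $j$. So (C1) fails, and $\|x_j\|$ is either $0$ or greater than $\rho_*/2$.
\item In a loop state, $(u,v)=(t\theta_*,t/\theta_*)$ with $0\le t\le q$. We have $\|u\|<\rho_*$ for $t\in\{0,q\}$, and $\|u\|>\rho_*$ otherwise.
\item In $\up$ we have $t\ge1$, so $\|u\|\ge\sigma>\rho_*/2$ and (C2) fails.
\item For $0<t<q$, Lemma~\ref{lem:cubic} gives $\rest\le h\sigma<\clk$, so (C3) fails.
\end{itemize}
The orbit thus ends at the last configuration of $M$ and contains no turning point.

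Its course is determined by finitely many strict inequalities, whose sides depend continuously on $\theta$, on $\rho$ and on the starting value of the active block. The same conclusion therefore holds after any sufficiently small change of these three. For the entry of a caller they are $\theta$, $|Z_i|$ and $Z_{1-i}$.
\end{proof}

\begin{lemma}\label{lem:a}
If $M$ halts, there is $L$ such that condition (a) of Lemma~\ref{lem:bound} holds for all $\theta$ in a neighbourhood of $\theta_*$.
\end{lemma}
\begin{proof}
We use the maximum distance on $\TT^2$. For a loop state $s$ and a direction $\delta$, let
\[
 y_{s,\delta}=\Bigl(\rho_*,\ \frac{\rho_*}{(k(s,\delta)+1/2)\,\theta_*}\Bigr).
\]
Both coordinates lie in $(0,1/2)$. In loop states we have $\clk(Z_i)\le|Z_i|\le\clk(Z_i)+\rest(c)$. By Definition~\ref{def:system} and Lemma~\ref{lem:block}, there is therefore $\gamma>0$ with the following property. If $c$ has state $s$, its clock $(u,v)$ is within $\gamma$ of $y_{s,\delta}$, and $|\theta-\theta_*|$, $\rho$ and $\rest(c)$ are at most $\gamma$, then $(c,\delta)$ is a blocking caller.

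By Kronecker's theorem, choose $W$ such that every point of $\TT^2$ is within $\gamma/2$ of some $t(\theta_*,1/\theta_*)$ with $1\le t\le W$. Let $\mu=\frac12\min_{1\le t\le W}\|t\theta_*\|>0$. Restrict $\theta$ to a neighbourhood of $\theta_*$ in which $|\theta-\theta_*|\le\gamma$, $\|t\theta\|\ge\mu$ for $1\le t\le W$, and any $W$ consecutive terms of a progression with difference $\pm(\theta,1/\theta)$ come within $\gamma$ of every point.

Suppose first that an $F$-path has $W+1$ consecutive elements in the same loop state $s$. At the first $W$ of them, $u$ is not near and (C3) fails, and the values $\rho$ and $\rest$ are constant. At one of them the clock is within $\gamma$ of $0$, which gives $\rho<\|u\|\le\gamma$ and $\rest\le\clk\le\gamma$. For each $\delta$, one of them has its clock within $\gamma$ of $y_{s,\delta}$. This element yields a blocking caller.

It remains to bound the length of the other $F$-paths. Such a path visits a state of $M$ at least once in every $2W+1$ elements. All its complete executions start from the same $u$, so they have the same $U$, and $U\le W$. By (N2), any $|S|$ consecutive instructions include an increment of counter $3$, and this counter is never decremented. So the values of $x_3$ in states of $M$ advance through a progression with difference $U\theta$. As $\mu\le\|U\theta\|\le1/2$, this progression enters the arc $[1/4,3/4]$ within $\lceil1/\mu\rceil$ increments, and then (C1) ends the path. This bounds the number of elements independently of $\theta$, and we take $L$ larger than the bound.
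\end{proof}

\begin{lemma}\label{lem:b}
For every $K\ge1$ there is $D$ such that condition (b) of Lemma~\ref{lem:bound} holds for all $\theta$ in a neighbourhood of $\theta_*$.
\end{lemma}
\begin{proof}
Choose $\mu>0$ and a neighbourhood in which $\|t\theta\|\ge\mu$ for $1\le t\le K$. Let $(c,\delta)$ and $(c',\delta')$ be callers with budgets $\beta$ and $\beta'$, and let $c'=F^n(\iota(c,\delta))$ with $n\le K$. Then $\beta'\ge8\beta>0$.

The active block of the entry has size at most $\beta/8<\beta'$, so it differs from the active block of $c'$. Each of $x_1,x_2,x_3,u$ has changed by some $t\theta$ with $|t|\le K$, and $v$ has changed by $t/\theta$ with the same $t$ as $u$. Hence one of these integers $t$ is nonzero. It follows that $\beta'\ge\mu-\beta/8\ge\mu-\beta'$, that is, $\beta'\ge\mu/2$.

In a sequence of $D\ge2$ callers as in (b), the last budget is thus at least $8^{D-2}\mu/2$. For large $D$ this exceeds $1/8$, which is impossible.
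\end{proof}

Lemmas~\ref{lem:bound}, \ref{lem:a} and~\ref{lem:b} together give the following.

\begin{proposition}\label{prop:torus}
If $M$ halts, there are $N_0$ and $\eta_0>0$ such that, for every $\theta$ with $|\theta-\theta_*|<\eta_0$, every run of $T_\theta$ makes at most $N_0$ steps.
\end{proposition}

\section{PBES Construction}\label{sec:pbes}
We now express $T_\theta$ by an additive PBES $\E_M$. It has two increments $a$ and $e$. Every guard requires $e<2a<2e$, and we put $\theta=a/e$. There is one predicate variable, bound by $\nu$, for each element of $\{0,1\}\times S\times\{+,-\}\times\{0,1\}$.

Ten balances represent the two blocks. A coordinate $z\in\{x_1,x_2,x_3,u\}$ is represented by an integer $\hat z\in[0,e)$ with $z=\hat z/e$. The coordinate $v$ is represented by an integer $\hat v\in[0,a)$ with $v=\hat v/a$. Adding $\pm\theta$ to $z$ then adds $\pm a$ to $\hat z$ modulo $e$, and adding $\pm1/\theta$ to $v$ adds $\pm e$ to $\hat v$ modulo $a$.

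Proposition~\ref{prop:torus} says nothing about ratios $a/e$ far from $\theta_*$. We deal with them by three more balances $r_1,r_2\in[0,e)$ and $w\in[0,6e]$. Together with every step of $T_\theta$, the system does the following:
\begin{enumerate}
\item It adds $a-e$ to $w$, and adds $a$ to $r_1$.
\item If now $r_1\ge e$, it subtracts $e$ from $r_1$ and adds $a$ to $r_2$.
\item If now $r_2\ge e$, it subtracts $e$ from $r_2$ and adds $a$ to $w$.
\end{enumerate}
The combined step is enabled if $e<2a<2e$, the step of $T_\theta$ is defined, and all thirteen balances are in their stated ranges before and after it.

\begin{lemma}\label{lem:linear}
The combined steps are the edges of the dependency space of a deterministic additive PBES $\E_M$, which is computable from $M$.
\end{lemma}
\begin{proof}
Since $e<2a<2e$, each modular reduction adds or subtracts at most twice its modulus. So every step adds to the balances one of finitely many vectors of integer combinations of $a$ and $e$. Next, we have
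\[
 e\|z\|=\min(\hat z,e-\hat z),\qquad
 e\,\theta\|v\|=\min(\hat v,a-\hat v),\qquad
 e\|x_j-\varepsilon u\|=\min_{|k|\le2}|\hat x_j-\varepsilon\hat u-ke| .
\]
After multiplication by $e$, every condition of Definition~\ref{def:system} is therefore a Boolean combination of homogeneous linear inequalities with integer coefficients. The same holds for membership in the images of $F$ and $\iota$, because we can substitute each of the finitely many candidate predecessors. The range conditions and the case distinctions in the updates have this form too.

Collect all linear forms that occur. For each predicate variable, the pattern of signs of these forms determines whether a step is enabled, and if so, its target variable and its update. A pattern is a conjunction of inequalities, and different patterns are disjoint. We take one clause for each pattern at which a step is enabled.
\end{proof}

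\begin{lemma}\label{lem:check}
Starting from $r_1,r_2\in[0,e)$, let $w$ change by $\Delta$ during $t$ applications of the three operations above. Then $|\Delta/e-tP(\theta)|<2$.
\end{lemma}
\begin{proof}
Let $k_1$ and $k_2$ count the subtractions from $r_1$ and $r_2$. Both balances are again in $[0,e)$ after each application. Hence $|k_1-t\theta|<1$ and $|k_2-k_1\theta|<1$, so $|k_2-t\theta^2|<2$. The claim follows from $\Delta/e=t(\theta-1)+k_2\theta$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
From a normal machine $M$ one can compute a deterministic additive PBES $\E_M$, with thirteen balances and two increments, that has the following properties:
\begin{enumerate}
\item $\E_M$ is well-founded.
\item Every PBES obtained from $\E_M$ by substituting numbers for the increments has a finite reduced dependency space.
\item $\E_M$ is bounded, or equivalently has a finite reduced dependency space, if and only if $M$ halts.
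\end{enumerate}
\end{theorem}
\begin{proof}
Since $w$ stays in $[0,6e]$, Lemma~\ref{lem:check} shows that a path of length $t\ge1$ satisfies $t|P(\theta)|<8$. As $P'\ge1$, this gives
\begin{equation}\label{eq:len}
 t\,|\theta-\theta_*|<8 .
\end{equation}
The ratio $\theta=a/e$ is rational and $\theta_*$ is not. So the path lengths are bounded for each fixed pair $(a,e)$. This proves the first claim, and the second follows by Lemma~\ref{lem:height}. The same lemma gives the equivalence stated in the third.

Suppose that $M$ halts. A path with $|\theta-\theta_*|<\eta_0$ projects to a run of $T_\theta$, so its length is at most $N_0$ by Proposition~\ref{prop:torus}. Every other path has length below $8/\eta_0$ by~\eqref{eq:len}. Thus $\E_M$ is bounded.

Suppose that $M$ does not halt, and let $N\ge1$. Choose $e\ge8$ so large, and $\theta=a/e$ so close to $\theta_*$, that $N|P(\theta)|\le1$ and $\|t\theta\|>1/e$ for $1\le t\le N$. Let $c$ have state $s_0$, active block $0$ and passive block $(1/e,0,0,0,0)$. Start from the vertex that represents $(c,+,0)$, with $r_1=r_2=0$ and $w=3e$. By Lemma~\ref{lem:long}, $T_\theta$ makes $N$ steps. By Lemma~\ref{lem:check}, $w$ stays in its range during these steps. Thus $\E_M$ has a path of length $N$, and it is not bounded.
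\end{proof}

\begin{corollary}\label{cor:space}
Consider the deterministic, well-founded, additive PBESs with thirteen balances and two increments for which the procedure of~\cite{NSS} terminates under every substitution of numbers for the increments.
\begin{enumerate}
\item No algorithm decides, for these PBESs, whether the procedure terminates with symbolic increments.
\item For those on which it terminates, no computable function of the PBES bounds the number of refinement rounds, or the number of vertices of the smallest reduced dependency space.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:normal}. A computable bound on the rounds would decide termination. Given a computable bound $B$ on the number of vertices, Lemma~\ref{lem:height} shows that $\E_M$ is bounded exactly when it has no path of length $B(\E_M)$. This can be decided in Presburger arithmetic, which is again a contradiction.
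\end{proof}

A finite reduced proof graph can exist when no finite reduced dependency space does~\cite{NSS}. One may therefore try to construct directly a reduced proof graph that covers the whole solution, like the one obtained in~\cite{NSS} for the trading problem. This meets the same obstacle, whatever language is used to describe its vertices.

\begin{corollary}\label{cor:proof}
Consider the deterministic additive PBESs with thirteen balances and two increments in which every instance is true and has a finite ordinary proof graph. No algorithm decides, for these PBESs, whether a single finite reduced proof graph proves all instances.
\end{corollary}
\begin{proof}
For each predicate variable $X$, and each sign pattern that received no clause in Lemma~\ref{lem:linear}, add an \emph{idle} clause that leads from $X(d)$ to $X(d)$. Now every vertex enables exactly one clause, and its path reaches an idle loop after finitely many steps. This finite graph is a proof graph, because all variables are bound by $\nu$.

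If $\E_M$ is bounded, only finitely many infinite sequences of clauses occur. Grouping the vertices by their sequences gives a finite reduced proof graph that proves all instances.

Conversely, take a finite reduced proof graph that proves all instances, and fix a witnessing clause for each edge. By determinism, all members of one vertex follow the same sequence of clauses. They therefore have the same height in $\E_M$, and $\E_M$ is bounded. The claim follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Systems with One Increment}
This section shows that Corollary~\ref{cor:space} needs both increments. The argument separates large from small values, in the manner of Rackoff~\cite{Rackoff}.

\begin{proposition}\label{prop:one}
Boundedness is decidable for additive PBESs with one increment and any number of balances. Hence termination of the procedure is decidable for those that are well-founded.
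\end{proposition}
\begin{proof}
Boundedness is semi-decidable, since for each $N$ we can decide whether a path of length $N$ exists. We give finite certificates for unboundedness. The second claim then follows from Lemma~\ref{lem:height}.

Let $e$ be the increment. Let $\Phi$ consist of the linear forms in the guards and all coordinate functions, including $e$. A \emph{certificate} is a path $\pi$ of positive length from some $X(d)$ to $X(d')$, together with an integer vector $g$ with $e(g)=0$, such that every $\lambda\in\Phi$ satisfies one of the following:
\begin{itemize}
\item $\lambda(g)=\lambda(d'-d)=0$, or
\item $\lambda(g)\lambda(y)>0$ for all data $y$ on $\pi$.
\end{itemize}
Given a certificate and $N$, translate $\pi$ by $Gg+j(d'-d)$ for $0\le j<N$. If the integer $G$ is large, this preserves $e$ and the sign of every form at every vertex. The translates are then paths, and they concatenate to a path of length at least $N$.

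Conversely, suppose that the PBES is not bounded. If there are arbitrarily long paths with $e=0$, their data are constant, and a repeated vertex gives a certificate with $g=0$. So assume that there are arbitrarily long paths with $e>0$. On such paths, each step changes each $\lambda/e$ by an integer whose absolute value is at most some constant $B$.

Choose a maximal set $H\subseteq\Phi$ such that, for every $N$, there is a path $\pi_N$ of length $N$, with $e>0$, on which $|\lambda|/e\ge N$ throughout for all $\lambda\in H$. The empty set has this property, and $e\notin H$. For $\lambda\notin H$, the values $|\lambda|/e$ on all the $\pi_N$ have a common bound. Otherwise, for every $n$, some $\pi_N$ with $N\ge n$ would contain a vertex with $|\lambda|/e\ge(B+1)n$. Subpaths of length $n$ through these vertices would show that $\lambda$ can be added to $H$.

Since $\lambda/e$ changes by integers, each form outside $H$ takes a bounded number of values on each $\pi_N$. For large $N$, the path $\pi_N$ therefore has two positions with the same predicate variable and the same values of all forms outside $H$. Moreover, each $\lambda\in H$ has a constant sign $s_\lambda$ on $\pi_N$. Passing to a subsequence, we may assume that these signs do not depend on $N$.

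No nontrivial nonnegative combination of the forms $s_\lambda\lambda$, $\lambda\in H$, lies in the span of the forms outside $H$. Indeed, after division by $e$, the former tends to infinity on the $\pi_N$, while the latter stay bounded. By the transposition theorem for linear inequalities~\cite{Schrijver}, there is a rational vector $g$ with $s_\lambda\lambda(g)>0$ for $\lambda\in H$ and $\lambda(g)=0$ for $\lambda\notin H$. Clear its denominators. Together with the subpath between the two positions, it forms a certificate.
\end{proof}

\section{Related Work}
Symbolic partition refinement terminates exactly on the systems with a finite bisimulation quotient~\cite{HMR}. The procedure of~\cite{NSS} was extended to existential PBESs by Nagae and Sakai~\cite{NS}, and Neele, Willemse and Groote developed quotienting for general PBESs~\cite{NWG}. The congruences of~\cite{NSS} distinguish the clauses, but our lower bound does not depend on this. Two vertices of $\E_M$ are bisimilar in the unlabelled graph exactly when they have the same height. So that quotient, too, is finite if and only if $M$ halts.

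The closest negative results derive from Hooper's theorem on the immortality of Turing machines~\cite{Hooper}. Blondel, Bournez, Koiran and Tsitsiklis~\cite{BBKT} transferred it to piecewise affine maps, and proved nilpotence and related properties undecidable. They store the tape in the digits of numbers and move the head by scaling. In an additive PBES, by contrast, the update matrices $A$ commute and satisfy $(A-\mathrm{Id})^2=0$. We know of no earlier undecidability result for boundedness, or for finiteness of the quotient, under this restriction. The recursive scheme of Section~\ref{sec:calls} is an abstraction of the constructions in~\cite{Hooper,KO}, and undoing a computation by reversal goes back to Bennett~\cite{Bennett}. Our contribution is its realisation by translations. The three balances of Lemma~\ref{lem:check} borrow an idea from aperiodic tilings, where bounded discrepancies enforce exact equations between frequencies~\cite{Kari,BF}.

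Reachability for some value of the symbolic constants is undecidable in models such as parametric timed automata~\cite{AHV}. Termination of all trajectories is undecidable for piecewise affine integer maps~\cite{BenAmram}. These results do not settle our question, in which every initial value matters and all paths are known to be finite.

On the positive side, Frohn, Giesl, Giesl and Lommen~\cite{FGGL} decide constant runtime for single-path linear integer loops whose eigenvalues lie in $\{-1,0,1\}$. A recent preprint~\cite{LCL} decides it for single-path linear-constraint loops over the integers. Boundedness is constant runtime for programs with several paths and control locations. Theorem~\ref{thm:main} shows that these results do not extend to such programs, even if they are deterministic, always terminate, and have commuting updates whose only eigenvalue is $1$.

\section{Conclusions}
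We have shown that, under linear guards, two symbolic increments make the existence of a finite reduced dependency space undecidable, although every numerical instantiation has one. The procedure of~\cite{NSS} therefore admits neither a complete test for divergence nor a computable bound on its output for this class. The existence of a finite reduced proof graph for the whole solution is undecidable as well. For well-founded additive systems, two increments is the exact threshold.

We have not minimised the number of balances. It also remains open whether the result holds when every inequality in a guard mentions at most one balance.

\end{document}
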